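\documentclass[prl,onecolumn,notitlepage]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{S\arabic{lemma}}
\newcommand{\Prob}{\mathrm{Prob}}
\newcommand{\Nw}{\mathcal N_w}

\begin{document}

\title{Sharp asymptotics of the full particle statistics of one-dimensional Coulomb gases with convex and non-convex potentials}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
For a one-dimensional Coulomb gas of $N$ particles we determine, up to a factor $1+o(1)$, the density of the $k$-th particle at a point $w$ and the probability that exactly $k$ particles lie to the left of $w$. The potential is confining and of class $C^3$, and it need not be convex. We assume that its second derivative has only simple zeros and that $w$ stays in a compact set avoiding them. One formula then holds for all ranks $k$ and covers typical, moderate and large deviations. Inside a band of the equilibrium density it proves the universal laws previously derived for typical fluctuations. There it also adds to the known rate function, of order $N^3$, terms of order $N\log N$, $N$ and $\log N$, and a bounded term that is periodic in the number of displaced particles. For every confining $C^1$ potential we obtain the rate function with an error $O(N\log N)$, and we show that a double well can produce a second-order phase transition for bulk particles.
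\end{abstract}

\maketitle

A universal law for a strongly correlated system usually has two parts: a limiting distribution for the typical fluctuations and a rate function for the rare ones. The second part is much coarser than the first, since it fixes only the leading order of the logarithm of a probability. Random matrices show how much lies beyond it. Their eigenvalues form Dyson's log gas \cite{Forrester},
\begin{equation}
P(\mathbf x)\propto \prod_{i<j}|x_i-x_j|^\beta\prod_i e^{-NV(x_i)},
\end{equation}
whose largest particle obeys the Tracy--Widom law \cite{TW} and has large deviations accessible to the Coulomb fluid method \cite{DM}. For Gaussian ensembles the tails have been expanded through the constant term \cite{DIK,BEMN}. When $V$ has several wells, the corrections involve a sum over the ways of sharing the particles among them \cite{BDE}.

Less is known about the one-dimensional Coulomb gas, or jellium. Its exact thermodynamics goes back to Refs.~\cite{Lenard,Baxter,Kunz}, and Ducatez \cite{Ducatez} proved decay of correlations and analyticity for positive inhomogeneous backgrounds. For a harmonic trap, Dhar \emph{et al.} \cite{Dhar} derived the limiting laws and rate functions of the rightmost particle and of the index, and Flack \emph{et al.} \cite{Flack} treated the number of particles in an interval. Cunden \emph{et al.} \cite{Cunden} found a third-order transition for the extremal particle in general convex traps. The work closest to ours is that of D\'iaz Hern\'andez Rojas, Hidalgo Calva and P\'erez Castillo \cite{DHP}, who considered particles of every rank in a convex potential. They obtained the typical fluctuations from a quadratic approximation of the Hamiltonian, and the rate function from a saddle point. Later, Chafa\"i, Garc\'ia-Zelada and Jung \cite{CGJ} proved edge limit theorems for several backgrounds, and Le Doussal \cite{LD} described the equilibrium density in a double well. To our knowledge, the large deviations at speed $N^3$ have been computed only to leading order.

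Here we compute the probabilities themselves, up to a factor $1+o(1)$, and we do not assume convexity. All proofs are in the Supplemental Material. As in Ref.~\cite{DHP}, the Gibbs weight is $e^{-\mathcal H}$ with
\begin{equation}
\mathcal H(\mathbf x)=N^2\sum_{i=1}^N v(x_i)-N\alpha\sum_{i<j}|x_i-x_j|,\qquad \alpha>0 .
\end{equation}
We use two hypotheses.
\begin{itemize}
\item[(H1)] $v$ is $C^1$ on an open interval $D$, equals $+\infty$ outside $D$, and tends to $+\infty$ at the finite endpoints of $D$. Moreover $v(x)-\alpha|x|\to+\infty$ as $|x|\to\infty$.
\item[(H2)] $v$ is $C^3$ on $D$, and $v'''\neq0$ wherever $v''=0$.
\end{itemize}
They include every confining $C^3$ potential with $v''>0$, such as the harmonic potential and, for $\alpha<1/2$, the Wishart--Laguerre potential of Ref.~\cite{DHP}. They also include generic potentials with several wells.

Label the particles in increasing order. Then $\mathcal H=N^2\sum_jU_{r_j}(x_j)$, where
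\begin{equation}
U_r(x)=v(x)-\alpha(2r-1)x,\qquad r_j=\frac{j-1/2}{N}.
\end{equation}
Put $Z_0=1$ and
\begin{equation}\label{eq:Z}
Z_k(w)=(\alpha N)^k\int_{x_1<\dots<x_k\le w}\exp\Big(-N^2\sum_{j\le k}U_{r_j}(x_j)\Big)d\mathbf x ,
\end{equation}
and let $\bar Z_k$ be the same integral for the potential $v(-x)$. The number $\Nw$ of particles in $(-\infty,w]$ and the density $f_k$ of $x_k$ satisfy
\begin{equation}\label{eq:exact}
\Prob[\Nw=k]=\frac{Z_k(w)\bar Z_{N-k}(-w)}{Z_N(\infty)},\qquad
f_k(w)=\alpha Ne^{-N^2U_{r_k}(w)}\frac{Z_{k-1}(w)\bar Z_{N-k}(-w)}{Z_N(\infty)} .
\end{equation}
It therefore suffices to evaluate $Z_k(w)$. We shall need
\begin{equation}
s(x)=\frac{v'(x)+\alpha}{2\alpha},\qquad g(x)=\frac{2\alpha^2}{v''(x)},\qquad
\mu_r(w)=\min_{x\le w}U_r(x),\qquad \bar\mu_r(w)=\min_{x\ge w}U_r(x),
\end{equation}
and we write $\mu_r=\mu_r(\infty)$. Note that $U_r'=2\alpha(s-r)$. On the support of the equilibrium density, $s(x)$ is the fraction of particles to the left of $x$, and $g(x)$ is the local coupling constant. Throughout, $X\sim Y$ means $X/Y\to1$, and $y_+=\max(y,0)$.

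The universal ingredients of the answer come from the harmonic gas with coupling $g>0$. For $n\ge0$ and $t\in(-\infty,\infty]$ let
\begin{equation}\label{eq:G}
G_g(n,t)=(ge^{-g/12})^n\int_{\tau_1<\dots<\tau_n\le t}e^{-g\sum_j(\tau_j-j+1/2)^2}d\boldsymbol\tau,
\qquad \Pi(n,\theta)=\prod_{j=1}^n\frac1{j(j+2\theta)} .
\end{equation}

\begin{proposition}\label{prop:harm}
There are an analytic function $\lambda=\lambda(g)$, a continuous function $E=E(g)>0$, distribution functions $F_g>0$ and $1$-periodic functions $\Theta_g>0$, the last two jointly continuous in $g$ and their argument, such that the following holds locally uniformly in $g$. Set
\begin{align}
B_g(m)&=E\,F_g(-m)\exp\big(\tfrac g3m_+^3+\lambda m_+\big),\label{eq:B}\\
\Omega_g(n,t)&=G_g(n,t)\exp\Big\{\tfrac g3\big[(n-t)_+^3-(-t)_+^3\big]-\lambda\big[\min(n,t)-\min(0,t)\big]\Big\}.\label{eq:Omega}
\end{align}
\begin{itemize}
\item[(i)] $G_g(n,n+y)\sim E^2e^{n\lambda}F_g(y)$ as $n\to\infty$, for each $y\in(-\infty,\infty]$. With $\kappa=ge^{-g/12-\lambda}$,
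\begin{equation}\label{eq:ode}
F_g'(y)=\kappa\,e^{-g(y+1/2)^2}F_g(y+1).
\end{equation}
\item[(ii)] $B_g(m)\sim\Theta_g(m)/\Gamma(m+1)^2$ as $m\to+\infty$. For all sufficiently large $g$, $\Theta_g$ is not constant.
\item[(iii)] $\Omega_g(n,t)\sim E\,B_g(n-t)$ as $\min(n,t)\to\infty$, uniformly in $n-t$. Also $\Omega_g(n,t)\sim\Pi(n,-t)$ as $t\to-\infty$, uniformly in $n$.
\end{itemize}
\end{proposition}

Equation~\eqref{eq:ode} is Baxter's equation \cite{Baxter,Dhar}. In the variable $W=\sqrt{2g}\,(y+\frac12)$, $F_g$ is the function called $F_1$ in Ref.~\cite{DHP}. Part (ii) gives its left tail up to a factor $1+o(1)$, whereas Refs.~\cite{Dhar,DHP} give the cubic term of the exponent. The function $\Theta_g$ is written out in Eq.~\eqref{eq:Theta}. Note that $B_g(-\infty)=E(g)$.

Without convexity, several ways of filling the wells may compete. We call the interval $((j-1)/N,j/N)$ the $j$-th \emph{cell}. A \emph{pattern} for $Z_k(w)$ is a nondecreasing function $q$ on the first $k$ cells, continuous on each, such that for every $r$
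\begin{equation}\label{eq:pattern}
q(r)\text{ is a local minimizer of }U_r\text{ on }(-\infty,w],\qquad U_r(q(r))\le\mu_r(w)+N^{-1/2}.
\end{equation}
If $v''>0$ there is exactly one pattern, $q(r)=\min(w,s^{-1}(r))$.

The jumps of $q$ divide the cells into \emph{blocks}. Consider a block with labels $i+1,\dots,i+n$, on which $q$ runs from $a$ to $b$. Put $t=Ns(w)-i$ if $w$ is finite and $v''$ has no zero in $[b,w]$, and $t=\infty$ otherwise. The weight of the block is
\begin{equation}\label{eq:omega}
\omega=\begin{cases}
\dfrac{E(g(a))}{E(g(b))}\,\Omega_{g(b)}(n,t)\,\exp\Big(N\displaystyle\int_a^b\lambda(g(x))\,s'(x)\,dx\Big)&\text{if }v''>0\text{ on }[a,b],\\[3mm]
\Pi(n,-t)&\text{if }a=b=w\text{ and }v''(w)<0 .
\end{cases}
\end{equation}

\begin{theorem}\label{thm:main}
Assume (H1) and (H2), and let $K\subset D$ be a compact set containing no zero of $v''$. For large $N$ every block is of one of the two types in Eq.~\eqref{eq:omega}. Uniformly in $0\le k\le N$ and $w\in K\cup\{\infty\}$,
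\begin{equation}\label{eq:main}
Z_k(w)\sim\sum_{\text{\rm patterns }q}\exp\Big(-N^3\int_0^{k/N}U_r(q(r))\,dr\Big)\prod_{\text{\rm blocks of }q}\omega .
\end{equation}
\end{theorem}

This is our main result. Through Eq.~\eqref{eq:exact} it gives $\Prob[\Nw=k]$ and $f_k(w)$ with vanishing relative error, for bulk and extremal ranks alike and at any distance from equilibrium within $K$. By Proposition~\ref{prop:harm}(iii) the weights have a simple reading. A long block contributes a factor $e^{\lambda}$ for each particle that is not pressed against the wall, a factor $E$ for each free edge, and a factor $B_g(m)$ for an edge at which $m$ particles pile up.

We first extract the typical fluctuations. Call a compact interval $\Lambda$ a \emph{band segment} if every $x\in\Lambda$ satisfies $0\le s(x)\le1$ and is the only global minimizer of $U_{s(x)}$. If $v''>0$, the whole support of the equilibrium density is a band segment. Let $w$ and $x_c$ lie in $\Lambda$, or at distance $o(1)$ from it, with $s(x_c)=c=k/N$, and put
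\begin{equation}
m=k-Ns(w).
\end{equation}
We speak of the \emph{bulk regime} when $k$, $N-k$, $Ns(w)$ and $N-Ns(w)$ all tend to infinity.

\begin{corollary}\label{cor:typ}
Assume (H1) and (H2).
\begin{itemize}
\item[(i)] In a band segment, let $m$ stay bounded and write $g=g(w)$. In the bulk regime,
\begin{equation}\label{eq:typ}
\Prob[\Nw=k]\sim E^2F_g(m)F_g(-m),\qquad
f_k(w)\sim Ns'(w)\,\kappa E^2e^{-g(m-1/2)^2}F_g(m)F_g(1-m).
\end{equation}
For $k=N$ one has $\Prob[x_N\le w]\sim F_g(-m)$.
\item[(ii)] Suppose that $U_{r_0}$, with $0<r_0<1$, has exactly two global minimizers $a<b$. Fix $w\in(a,b)$ with $v''(w)\ne0$. If $y=k-\frac12-Nr_0$ stays bounded, then
\begin{equation}\label{eq:gap}
\frac{\Prob[\Nw=k]}{\Prob[\Nw=k-1]}\sim\exp\Big\{-2\alpha N(b-a)y+\big(g(a)-g(b)\big)\big(y^2+\tfrac1{12}\big)+\lambda(g(a))-\lambda(g(b))\Big\}.
\end{equation}
\end{itemize}
\end{corollary}

Part (i) proves the universal laws of Ref.~\cite{DHP}, in local form for the bulk, and extends them to band segments of non-convex potentials. Part (ii) has no convex counterpart. The ratio in Eq.~\eqref{eq:gap} is of order one exactly when $y=O(1/N)$, and the $k$-th particle is then shared between the two sides of the gap. That a gap is sensitive to the fractional part of the charge was anticipated in Ref.~\cite[Remark 2.7]{CGJ}, following Ref.~\cite{AM}.

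We turn to large deviations. For $0\le c\le1$ define
\begin{equation}\label{eq:psi}
\psi(c,w)=\int_0^c\big[\mu_r(w)-\mu_r\big]dr+\int_c^1\big[\bar\mu_r(w)-\mu_r\big]dr .
\end{equation}

\begin{theorem}\label{thm:rate}
Assume only (H1). Uniformly in $0\le k\le N$ and in $w$ in compact subsets of $D$,
\begin{equation}
\log\Prob[\Nw=k]=-N^3\psi(k/N,w)+O(N\log N).
\end{equation}
For $k\ge1$, likewise $\log f_k(w)=-N^3\psi(k/N,w)+O(N^2)$.
\end{theorem}

A variational rate function is to be expected from general principles for the empirical measure \cite{CGZ}. The content of Theorem~\ref{thm:rate} is the closed form and the size of the error. In a band segment, Eq.~\eqref{eq:psi} reduces to $\psi=\alpha\int_{I}(c-s(x))^2dx$, where $I$ is the interval between $w$ and $x_c$. This is the convex rate function studied in Ref.~\cite{DHP}, with its cubic minimum $v''(x_c)^2|w-x_c|^3/(12\alpha)$. Theorem~\ref{thm:main} supplies all the remaining terms that do not vanish.

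\begin{corollary}\label{cor:ld}
Assume (H1) and (H2), let $w$ and $x_c$ be as above, and put $\Xi=N^3\psi(c,w)+N\int_I\lambda(g(x))s'(x)\,dx$. In the bulk regime, uniformly in $m$,
\begin{equation}\label{eq:uniform}
\Prob[\Nw=k]\sim B_{g(w)}(|m|)\,B_{g(x_c)}(-|m|)\,e^{-\Xi}.
\end{equation}
In the same regime, $f_k(w)\sim\alpha Nm^2\,\Prob[\Nw=k]$ if $m\to+\infty$, and $f_k(w)\sim\alpha Nm^2\,\Prob[\Nw=k-1]$ if $m\to-\infty$. For $k=N$, $m\ge0$ and $Ns(w)\to\infty$,
\begin{equation}\label{eq:max}
\Prob[x_N\le w]\sim \frac{B_{g(w)}(m)}{E(g(x_c))}\,e^{-\Xi}.
\end{equation}
\end{corollary}

For bounded $m$, Eq.~\eqref{eq:uniform} reduces to the first formula of Eq.~\eqref{eq:typ}, so one expression joins the two regimes. When $|m|=N\Delta\to\infty$, Proposition~\ref{prop:harm}(ii) and Stirling's formula turn it into
\begin{multline}\label{eq:expansion}
\log\Prob[\Nw=k]=-N^3\psi(c,w)-2\Delta N\log N+N\Big[2\Delta(1-\log\Delta)-\int_I\lambda(g(x))s'(x)\,dx\Big]\\
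-\log N+\log\frac{E(g(x_c))\,\Theta_{g(w)}(N\Delta)}{2\pi\Delta}+o(1).
\end{multline}
There is no term of order $N^2$, and the coefficient of $\log N$ does not depend on the potential. The bounded term depends periodically on $N\Delta$. Thus even a macroscopic deviation retains the position of the wall relative to the Wigner lattice.

We end with the question raised at the close of Ref.~\cite{DHP}: can bulk particles undergo a phase transition? For non-convex potentials they can, and it is of second order.

\begin{proposition}\label{prop:second}
Assume (H1). Let $0<c\le1$ and $w_1\in D$ with $s(w_1)<c$. Suppose that $U_c$ has exactly two minimizers on $(-\infty,w_1]$, namely $w_1$ and a point $z<w_1$. Then $\psi(c,\cdot)$ is constant immediately to the left of $w_1$, while as $w\downarrow w_1$
\begin{equation}\label{eq:second}
\psi(c,w)=\psi(c,w_1)-\frac{\alpha\,(c-s(w_1))^2}{w_1-z}\,(w-w_1)^2+o\big((w-w_1)^2\big).
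\end{equation}
\end{proposition}

For example, take $v=x^4/4-x^2/2$, $\alpha>\sqrt6/9$ and $\alpha(2c-1)=\sqrt6/9$. Then $U_c(x)=\frac x4(x-z)^2(x+2z)$ with $z=-\sqrt{2/3}$, so the proposition applies at $w_1=0$. As the wall moves left through this point, the pile pressed against it empties into the left well.

Two limitations remain. If $w$ approaches an inflection point, or if $v''$ has a multiple zero, we obtain only Theorem~\ref{thm:rate}. We also give no rate for the $o(1)$ in Theorem~\ref{thm:main}.

\clearpage
\setcounter{equation}{0}
\renewcommand{\theequation}{S\arabic{equation}}
\begin{center}\textbf{\large Supplemental Material}\end{center}

To prove that an estimate is uniform, we prove it along an arbitrary sequence of parameters, passing to subsequences when convenient. For a set $A$ of consecutive labels, $Z_A(w)$ denotes the integral \eqref{eq:Z} with those labels only.

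\section*{S1. Localization and the rate function}

We often use that minimizers are monotone in $r$. If $r<r'$ and $x,x'$ minimize $U_r,U_{r'}$ on the same set, then adding the two minimality inequalities gives $x\le x'$.

\begin{lemma}\label{lem:loc}
Assume (H1). Uniformly in $A$, and in $w$ in a compact subset of $D$ or $w=\infty$,
\[
\log Z_A(w)=-N^2\sum_{j\in A}\mu_{r_j}(w)+O(N\log N).
\]
For any $\delta>0$, the configurations with $U_{r_j}(x_j)>\mu_{r_j}(w)+\delta$ for some $j$ carry at most a fraction $\exp(-N^2\delta/2+O(N\log N))$ of $Z_A(w)$. The implied constants do not depend on $\delta$.
\end{lemma}

\begin{proof}
Choose minimizers $y_j$ of $U_{r_j}$ on $(-\infty,w]$. They are nondecreasing and lie in a fixed compact subset of $D$. Restrict $x_j$ to the interval of length $N^{-3}$ with right endpoint $y_j-(\max A-j)N^{-3}$. These configurations are ordered, and $N^2[U_{r_j}(x_j)-\mu_{r_j}(w)]=O(1)$ on them. This gives the lower bound.

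Since $|2r_j-1|\le1-1/N$, (H1) gives $U_{r_j}(x)-\mu_{r_j}(w)\ge\alpha|x|/N$ outside a fixed bounded set. Hence
\[
\int_{-\infty}^w\exp\Big(-\tfrac12N^2\big[U_{r_j}(x)-\mu_{r_j}(w)\big]\Big)dx\le C .
\]
Dropping the ordering yields the upper bound. On the exceptional configurations, the unused half of the exponent gives the extra factor $e^{-N^2\delta/2}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
The function $r\mapsto\mu_r(w)$ is concave with bounded slopes. On each cell the error of the midpoint rule is at most $N^{-2}$ times the drop of the slope across the cell. Therefore $N^2\sum_{j\le k}\mu_{r_j}(w)=N^3\int_0^{k/N}\mu_r(w)\,dr+O(N)$. Apply this and Lemma~\ref{lem:loc} to the factors in Eq.~\eqref{eq:exact}. In $f_k$ one cell is treated differently, which changes the exponent by $O(N^2)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:second}]
Since $U_c'(w_1)<0$, the global minimizers of $U_c$ lie strictly to the right of $w_1$. By monotonicity, the second integral in Eq.~\eqref{eq:psi} vanishes for $w$ near $w_1$.

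Fix $z'\in(z,w_1)$. For $r<c$ the minimizers of $U_r$ on $(-\infty,w_1]$ are at most $z$, so $\mu_r(w)=\mu_r(z')$ for $z'\le w\le w_1$ and $r\le c$. This proves the first claim. Near $(r,x)=(c,w_1)$ we have $U_r'(x)<0$. By compactness, $\mu_r(w)=\min\{\mu_r(z'),U_r(w)\}$ for $r\le c$ and $w$ near $w_1$. Thus
\[
\psi(c,w)-\psi(c,w_1)=-\int_0^c\big(\mu_r(z')-U_r(w)\big)_+dr,
\]
and as $w\downarrow w_1$ the support of the integrand shrinks to $r=c$. Because $z$ is the only minimizer of $U_c$ on $(-\infty,z']$, the derivative of $\mu_r(z')$ at $r=c$ is $-2\alpha z$. So
\[
\mu_r(z')-U_r(w)=2\alpha(c-s(w_1))(w-w_1)-2\alpha(w_1-z)(c-r)+o(|w-w_1|+|c-r|).
\]
Integrating the positive part gives Eq.~\eqref{eq:second}.
\end{proof}

\section*{S2. A slowly varying transfer operator}

The description by the electric field, and the spectral analysis at constant coupling, are classical \cite{Lenard,Kunz}. Products of unequal transfer operators were studied in Ref.~\cite{Ducatez}. We need such a product with relative error $o(1)$, and a reflection symmetry provides this accuracy.

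For $\gamma\in C[0,1]$ and integers $e,e'$ with $h=e'-e+1\ge0$, let
\begin{equation}
T[\gamma](e',e)=\int_{0<\tau_1<\dots<\tau_h<1}\exp\Big(-\int_0^1\big(e+\#\{j:\tau_j\le\tau\}-\tau\big)^2\gamma(\tau)\,d\tau\Big)\prod_j\gamma(\tau_j)\,d\tau_j .
\end{equation}
The other entries are zero. This is the weight of a cell that the field enters with value $e$ and leaves with value $e'$. For complex $\gamma$ with $\operatorname{Re}\gamma\ge g_->0$ and $|\gamma|\le g_+$,
\[
|T[\gamma](e',e)|\le\frac{g_+^h}{h!}\exp\big(-g_-(|e|-h-1)_+^2\big),
\]
which is summable over $(e',e)$. So $T[\gamma]$ is compact on $\ell^2(\mathbb Z)$ and holomorphic in $\gamma$. Cauchy's estimates bound its first two derivatives uniformly on real profiles with $g_-\le\gamma\le g_+$.

Let $[u,u']=\sum_eu_eu'_{-e}$ and $\check\gamma(\tau)=\gamma(1-\tau)$. The substitution $\tau\mapsto1-\tau$ gives $T[\gamma](e',e)=T[\check\gamma](-e,-e')$, that is,
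\begin{equation}\label{eq:sym}
[u,T[\gamma]u']=[T[\check\gamma]u,u'].
\end{equation}

Write $T_g$ for the operator with constant profile $g>0$. Its spectral radius is at least $T_g(0,0)>0$, and we \emph{define} $\lambda(g)$ as the logarithm of this radius. By the Krein--Rutman theorem \cite{KR}, a compact positive operator with positive spectral radius has a nonnegative eigenvector for that radius. Call it $p_g$. Since $T_g(e',e)>0$ for $e'\ge e-1$, any such eigenvector is strictly positive. We normalize it by $[p_g,p_g]=1$. By Eq.~\eqref{eq:sym}, $[p_g,\cdot\,]$ is a left eigenvector.

Suppose $T_gu=\zeta u$ with $u\neq0$ and $|\zeta|=e^\lambda$. Then $T_g|u|\ge e^\lambda|u|$, and pairing with $p_g$ forces equality. Equality in the triangle inequality shows that $u$ has constant phase. Hence $\zeta=e^\lambda$ and $u$ has no zero coordinate, so the eigenspace is one-dimensional. A Jordan block would give $[p_g,p_g]=0$. Thus $e^\lambda$ is algebraically simple and strictly dominant, and $\lambda(g)$ and $p_g$ are analytic in $g$ \cite{Kato}.

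Call a sequence of $C^1$ profiles $\gamma=\gamma_N:\mathbb R\to[g_-,g_+]$ \emph{slow} if
\[
\sup|\gamma'|=O(1/N),\qquad \sup_{|\tau-\tau'|\le1}|\gamma'(\tau)-\gamma'(\tau')|=o(1/N).
\]
In particular, constant profiles with values in $[g_-,g_+]$ are slow.

\begin{lemma}\label{lem:adia}
Let $\gamma$ be slow and $T^{(j)}=T[\gamma(j-1+\cdot\,)]$. If $M\le N$ and $M\to\infty$, then in operator norm
\[
e^{-\int_0^M\lambda(\gamma(\tau))d\tau}\,T^{(M)}\cdots T^{(1)}=p_{\gamma(M)}\,[p_{\gamma(0)},\cdot\,]+o(1).
\]
\end{lemma}

\begin{proof}
Put $g_0=\gamma(0)$, $g_j=\gamma(j-\frac12)$ for $j\geq1$, $p_j=p_{g_j}$ and $\hat T_j=e^{-\lambda(g_j)}T^{(j)}$. Then $\hat T_j=e^{-\lambda(g_j)}T_{g_j}+O(1/N)$ and $p_j-p_{j-1}=O(1/N)$.

By Eq.~\eqref{eq:sym}, the functional $\gamma\mapsto[p_j,T[\gamma]p_j]$ is invariant under $\gamma\mapsto\check\gamma$. Its derivative at a constant profile therefore vanishes in the direction $\tau-\frac12$. On the $j$-th cell, $\gamma-g_j$ is a multiple of this direction up to $o(1/N)$. Hence $[p_j,\hat T_jp_j]=1+o(1/N)$. Also
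\[
[p_j,p_{j-1}]=1-\tfrac12[p_j-p_{j-1},p_j-p_{j-1}]=1+O(N^{-2}).
\]
Together these give $[p_j,\hat T_jp_{j-1}]=1+o(1/N)$, uniformly in $j$.

Let $Q_g=1-p_g[p_g,\cdot\,]$. For $\|u_0\|=1$ write $\hat T_j\cdots\hat T_1u_0=a_jp_j+y_j$ with $[p_j,y_j]=0$. Then
\begin{equation}\label{eq:rec}
a_j=(1+o(1/N))\,a_{j-1}+O(\|y_{j-1}\|/N),\qquad y_j=Q_{g_j}\hat T_j\,y_{j-1}+O(|a_{j-1}|/N).
\end{equation}
The operator $e^{-\lambda(g)}Q_gT_g$ is continuous in $g$ and has spectral radius less than one. By compactness there is an $L$ such that its $L$-th power has norm at most $1/4$ for all $g\in[g_-,g_+]$. For large $N$, any product of $L$ consecutive operators $Q_{g_j}\hat T_j$ then has norm at most $1/2$. So, for some $\sigma<1$,
\[
\|y_j\|\le C\sigma^j+CN^{-1}\max_{h<j}|a_h| .
\]
Insert this in the first relation of Eq.~\eqref{eq:rec} and sum over at most $N$ steps. We get $\max_j|a_j-a_0|\le o(1)\max_j|a_j|+O(1/N)$. Hence $a_M=a_0+o(1)$ and $y_M=o(1)$. Finally, slowness and the midpoint rule give $\sum_{j=1}^M\lambda(g_j)=\int_0^M\lambda(\gamma)\,d\tau+o(1)$.
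\end{proof}

\section*{S3. A single convex well}

Let $v$ be defined on $\mathbb R$ with $v''$ between two positive constants, and let $A=\{i+1,\dots,i+n\}$. Change variables to $\tau=Ns(x)-i$, and put $\gamma(\tau)=g(x)$ and $t=Ns(w)-i$. Every profile arises in this way. With $y=Nr-i$ we have $\alpha N\,dx=\gamma\,d\tau$ and $N^2U_r'(x)\,dx=2(\tau-y)\gamma\,d\tau$. Since $U_r$ is affine in $r$,
\begin{align}
N^2\sum_{j\in A}U_{r_j}(x_j)-N^3\int_{i/N}^{(i+n)/N}\mu_r(w)\,dr
&=\int_0^ndy\int_{\min(y,t)}^{\tau_{\lceil y\rceil}}2(\tau-y)\gamma(\tau)\,d\tau\label{eq:energy1}\\
&=\int_{-\infty}^t\Big[(\nu(\tau)-\tau)^2-\operatorname{dist}(\tau,[0,n])^2\Big]\gamma(\tau)\,d\tau .\label{eq:energy2}
\end{align}
Here $\tau_1<\dots<\tau_n$ are the new coordinates, $\nu(\tau)=\#\{j:\tau_j\le\tau\}$, and the second line follows by Fubini's theorem. Thus
\begin{equation}\label{eq:ZY}
Z_A(w)=Y_\gamma(n,t)\exp\Big(-N^3\int_{i/N}^{(i+n)/N}\mu_r(w)\,dr\Big),
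\end{equation}
where $Y_\gamma(n,t)$ is the integral of the exponential of minus \eqref{eq:energy2}, against $\prod_j\gamma(\tau_j)d\tau_j$, over $\tau_1<\dots<\tau_n\le t$.

For $e\ge0$ let $\eta_e[\gamma]$ be the contribution of the half-line $\tau\le0$ when $\nu(0)=e$:
\[
\eta_e[\gamma]=\int_{\tau_1<\dots<\tau_e\le0}\exp\Big(-\int_{-\infty}^0(\nu^2-2\nu\tau)\gamma\,d\tau\Big)\prod_j\gamma(\tau_j)\,d\tau_j .
\]
Set $\eta_e=0$ for $e<0$. Since $\int_{-\infty}^0 2\nu|\tau|\,d\tau=\sum_j\tau_j^2$, we have $\eta_e\le C^e/e!$. We \emph{define} $E(g)=[p_g,\eta[g]]$, which is positive and continuous. With $t_0=\min(0,t)$ and $t_1=\min(n,t)$, put
\[
\hat Y_\gamma(n,t)=\frac{Y_\gamma(n,t)}{E(\gamma(t_0))}\exp\Big(-\int_{t_0}^{t_1}\lambda(\gamma(\tau))\,d\tau\Big).
\]
For a constant profile, evaluating \eqref{eq:energy1} shows that $\hat Y_g(n,t)=\Omega_g(n,t)/E(g)$.

We also need an exact formula for the particles pressed against the wall. It rests on the representation of their gaps by exponential variables, as in Ref.~\cite[Proposition 3.1]{CGJ}. Let $A'$ consist of the first $l$ labels of $A$, where $\theta=l-t\ge0$, and let $d=n-l$. For $1\le j\le d$ write $x_{i+l+j}=w-S_j/(\alpha N)$. Then
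\begin{gather*}
N^2U_{r_{i+l+j}}(x_{i+l+j})=N^2U_{r_{i+l+j}}(w)+(2j-1+2\theta)S_j+R(S_j),\\
R(S)=N^2\Big[v\Big(w-\frac S{\alpha N}\Big)-v(w)+\frac{S\,v'(w)}{\alpha N}\Big].
\end{gather*}
With $S_{d+1}=0$, summation by parts gives $\sum_j(2j-1+2\theta)S_j=\sum_jj(j+2\theta)(S_j-S_{j+1})$. Therefore
\begin{equation}\label{eq:pile}
Y_\gamma(n,t)=Y_\gamma(l,t)\,\Pi(d,\theta)\,\Big\langle\varrho(S_1)\,e^{-\sum_{j\le d}R(S_j)}\Big\rangle,\qquad
S_j=\sum_{h=j}^d\frac{\xi_h}{h(h+2\theta)} .
\end{equation}
The average is over independent standard exponential variables $\xi_h$, and $\varrho(S)=Z_{A'}(w-S/\alpha N)/Z_{A'}(w)\le1$. Convexity gives $0\le R(S)\le S^2/g_-$, so the averaged quantity is at most one. Moreover $S_j\le\bar S_j:=\sum_{h\ge j}\xi_h/h^2$. Since $\langle\bar S_j^2\rangle=O(j^{-2})$, the sum $\sum_j\bar S_j^2$ is almost surely finite.

\begin{lemma}\label{lem:block}
For slow profiles, uniformly in $0\le n\le N$ and $t\in(-\infty,\infty]$,
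\[
\hat Y_\gamma(n,t)\sim\Omega_{\gamma(t_1)}(n,t)/E(\gamma(t_1)).
\]
\end{lemma}

\begin{proof}
Pass to a subsequence along which $\gamma(t_1)\to g$, $\gamma(t_0)$ converges, and $n$, $t$ and $m=n-t$ converge in $[-\infty,\infty]$. In each of four cases we find an equivalent of $\hat Y_\gamma$ that depends on the profile only through $g$. This suffices, because the constant profile $\gamma(t_1)$ is also slow.

\emph{Case 1: $n$ is bounded and $t$ is bounded below.} Here $\gamma\to g$ locally uniformly. The expression \eqref{eq:energy1} is at least $g_-\int_0^n[(\tau_{\lceil y\rceil}-y)^2-(y-t)_+^2]dy$. By dominated convergence, $\hat Y_\gamma(n,t)\to\hat Y_g(\lim n,\lim t)>0$.

\emph{Case 2: $n\to\infty$ and $m$ is bounded above.} Fix an integer $n_0\ge0$ with $n_0\ge m$ along the sequence, and put $M=n-n_0$. Cutting the integral \eqref{eq:energy2} at $\tau=0,1,\dots,M$ gives
\[
Y_\gamma(n,t)=[\chi,T^{(M)}\cdots T^{(1)}\eta[\gamma]],
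\]
where $\chi_{-e}$ is the contribution of $M<\tau\le t$ when $\nu(M)=M+e$. It vanishes for $e>n_0$.

On $(M,n]$ the bracket in \eqref{eq:energy2} is nonnegative. For $\tau>n$ it is at least $2(n-\nu)(\tau-n)$, whose integral is $\sum_j(\tau_j-n)_+^2$. Hence $\chi_{-e}\le C^{n_0-e}/(n_0-e)!$. By dominated convergence, $\eta[\gamma]-\eta[\gamma(0)]\to0$ in $\ell^2$. Likewise $\chi$ converges in $\ell^2$ to its value $\chi^*$ for the constant profile $g$ and the limiting value $m^*$ of $m$. The vector $\chi^*$ is nonnegative, nonzero and continuous in $(g,m^*)$. Lemma~\ref{lem:adia} now gives
\begin{equation}\label{eq:Bdef}
\hat Y_\gamma(n,t)\to B_g(m^*):=e^{-\lambda(g)(n_0-m^*_+)}[\chi^*,p_g]>0 .
\end{equation}
The limit cannot depend on $n_0$, since $Y_\gamma$ does not. For $m^*=-\infty$ we may take $n_0=0$. Reflection then gives $\chi^*=\eta[g]$, so $B_g(-\infty)=E(g)$.

\emph{Case 3: $t\to-\infty$.} Use Eq.~\eqref{eq:pile} with $l=0$, so that $\varrho=1$ and $\theta=-t\to\infty$. Each $S_j$ tends to zero almost surely, and hence so does $\sum_jS_j^2$, by domination. The average tends to one, and $Y_\gamma(n,t)\sim\Pi(n,-t)$.

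\emph{Case 4: $t$ is bounded below and $m\to\infty$.} Use Eq.~\eqref{eq:pile} with $l=\max(0,\lceil t\rceil)$. Then $d\to\infty$, and we may assume that $\theta$ converges and that $l$ is constant or tends to infinity. Case 1 or Case 2 applies to $\hat Y_\gamma(l,t)$.

Moving the wall by $S/(\alpha N)$ replaces $t$ by $t'=t-S/g+o(1)$. By Eq.~\eqref{eq:ZY},
\[
\varrho(S)=\frac{Y_\gamma(l,t')}{Y_\gamma(l,t)}\exp\Big(-\int_0^ldy\int_{\min(y,t')}^{\min(y,t)}2(y-\tau)\gamma(\tau)\,d\tau\Big).
\]
Only a bounded range of $y$ and $\tau$ near $t$ contributes to the exponent. So, by Cases 1 and 2, $\varrho$ converges locally uniformly to a positive continuous function that depends on the profile only through $g$. Also $R(S)\to S^2/g$ locally uniformly, and each $S_j$ converges almost surely, with $S_j\le\bar S_j$. By bounded convergence, the average in Eq.~\eqref{eq:pile} has a positive limit that depends on the profile only through $g$.
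\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:harm}]
Take constant profiles, for which the restriction $n\le N$ is immaterial. Define $F_g$ by Eqs.~\eqref{eq:Bdef} and \eqref{eq:B}. It is positive and continuous up to $y=\infty$, where it equals one. Case 2 and Eq.~\eqref{eq:Omega} give the asymptotics in (i), which also show that $F_g$ is nondecreasing. Next, divide the identity
\[
G_g(n,t)=ge^{-g/12}\int_{-\infty}^te^{-g(\tau-n+1/2)^2}G_g(n-1,\tau)\,d\tau
\]
by $G_g(n,\infty)$ and use dominated convergence. This gives $F_g(y)=\kappa\int_{-\infty}^ye^{-g(z+1/2)^2}F_g(z+1)\,dz$. Hence $F_g(-\infty)=0$, and Eq.~\eqref{eq:ode} holds.

Now let $t\to\infty$ in Case 4. Then $\theta\in[0,1)$ is the fractional part of $m=d+\theta$, and $\varrho(S)-F_g(-\theta-S/g)/F_g(-\theta)\to0$. Moreover
\[
\Pi(d,\theta)=\frac{\Gamma(1+2\theta)}{d!\,\Gamma(d+1+2\theta)}\sim\frac{\Gamma(1+2\theta)}{\Gamma(m+1)^2}.
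\]
Thus $\Omega_g(n,t)\sim E\,\Theta_g(\theta)/\Gamma(m+1)^2$ whenever $t,m\to\infty$, where for $0\le\theta\le1$
\begin{equation}\label{eq:Theta}
\Theta_g(\theta)=E\,e^{g\theta^3/3+\lambda\theta}\,\Gamma(1+2\theta)\Big\langle F_g(-\theta-S_1/g)\,e^{-\sum_{j\ge1}S_j^2/g}\Big\rangle,\qquad S_j=\sum_{h\ge j}\frac{\xi_h}{h(h+2\theta)} .
\end{equation}
This function is positive and jointly continuous. Given any sequence $m\to\infty$, Case 2 lets us choose $t\to\infty$, with $t+m$ an integer, so fast that $\Omega_g(t+m,t)\sim EB_g(m)$. This proves the asymptotics in (ii). Since $B_g$ is continuous at the integers, $\Theta_g(0)=\Theta_g(1)$, and $\Theta_g$ extends periodically. Part (iii) follows from Cases 2, 3 and 4.

Finally, bound $G_g(n,\infty)$ above by dropping the ordering, and below by restricting each $\tau_j$ to $(j-1,j)$. This gives
\[
\int_{-1/2}^{1/2}e^{-gz^2}dz\le\kappa^{-1}\le\sqrt{\pi/g}.
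\]
As $g\to\infty$, therefore, $\lambda=-g/12+O(\log g)$ and $1-F_g(-\frac14)\le\kappa\int_{1/4}^\infty e^{-gz^2}dz\to0$. By Eq.~\eqref{eq:Theta}, $\Theta_g(0)/E\to1$, while $\Theta_g(\frac14)/E\le e^{-g/64+O(\log g)}\to0$. So $\Theta_g$ is not constant for large $g$.
\end{proof}

\section*{S4. Proof of Theorem~\ref{thm:main}}

Pass to a subsequence with $k/N\to c$ and either $w\to w_*\in K$ or $w=w_*=\infty$. Let $\mathcal C$ be the compact set of pairs $(r,x)$ such that $0\le r\le c$ and $x$ minimizes $U_r$ on $(-\infty,w_*]$. Call $(r,x)$ \emph{near-optimal} if $0\le r\le k/N$, $x\le w$ and $U_r(x)\le\mu_r(w)+N^{-1/2}$. By (H1) and continuity, all near-optimal pairs lie within $o(1)$ of $\mathcal C$.

\emph{Step 1: the wells.} Let $(r,x)\in\mathcal C$. If $x<w_*$, then $U_r'(x)=0$ and $v''(x)\ge0$. In fact $v''(x)>0$, since otherwise $v'''(x)\ne0$ and $x$ would not be a minimizer. If $x=w_*$ and $v''(w_*)<0$, then minimality forces $U_r'(w_*)<0$. By compactness, $r\ge s(w_*)+3\epsilon$ for all such pairs, with a fixed $\epsilon>0$.

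The projection of $\mathcal C$ on the $x$ axis is therefore covered by the interiors of finitely many disjoint compact intervals $J$ of two kinds. The first kind are \emph{wells}, on which $v''>0$; we take at most one in each component of $\{v''>0\}$. The second kind occurs only if $v''(w_*)<0$ and $w_*$ belongs to the projection. It is a single interval $[w_*-\delta,w_*+\delta]$, on which $v''<0$ and $|s-s(w_*)|\le\epsilon$. We choose $\delta$ small in Step 4.

For a well $J$, extend $v|_J$ to $\tilde v\in C^3(\mathbb R)$, with $\tilde v''$ positive everywhere and constant outside a compact set. Let $q_J(r)=\min(w,\tilde s^{-1}(r))$, the only local minimizer of $\tilde U_r$ on $(-\infty,w]$. For the interval of the second kind let $q_J(r)=w$.

Suppose that $(r,x)$ is near-optimal and $x\in J$. It is then close to a point of $\mathcal C$, so $q_J(r')=x+o(1)$ for $|r'-r|\le1/N$. In particular $q_J(r')$ stays a fixed distance from the endpoints of $J$. It is the only local minimizer of $U_{r'}$ on $(-\infty,w]$ in the interior of $J$.

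\emph{Step 2: decomposition.} On each cell, a pattern thus coincides with a single $q_J$. The pattern is determined by the resulting nondecreasing assignment $j\mapsto J(j)$, and its blocks are the runs on which $J(j)$ is constant. This proves the assertion about the types of blocks, and shows that their number is bounded. Let $Z[q]$ be the part of $Z_k(w)$ in which $x_j\in J(j)$ for all $j$. Different patterns give disjoint parts.

Conversely, take an ordered configuration with $U_{r_j}(x_j)\le\mu_{r_j}(w)+\frac12N^{-1/2}$ for all $j$. Let $J(j)$ be the interval containing $x_j$, and put $q=q_{J(j)}$ on cell $j$. Then $U_{r_j}(q(r_j))\le U_{r_j}(x_j)$. Both $U_r(q(r))$ and $\mu_r(w)$ vary by $O(1/N)$ over a cell. Hence $q$ is a pattern, and the configuration is counted in $Z[q]$. Lemma~\ref{lem:loc} now gives
\[
Z_k(w)\sim\sum_qZ[q].
\]
Because the intervals are disjoint, $Z[q]$ is exactly a product over the blocks. It remains to evaluate each factor, uniformly.

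\emph{Step 3: a block in a well.} For $x\le w$ outside $J$, uniform convexity shows that $\tilde U_{r_j}(x)$ exceeds its minimum on $(-\infty,w]$ by a fixed amount. By Lemma~\ref{lem:loc} for $\tilde v$, removing the restriction $x_j\in J$ changes the integral by a factor $1+o(1)$. The profile of $\tilde v$ is slow, because it is a fixed $C^1$ function of $(i+\tau)/N$ with compactly supported derivative.

Apply Eq.~\eqref{eq:ZY} and Lemma~\ref{lem:block}. The points $\tau=t_0$ and $\tau=t_1$ correspond to $x=a$ and $x=b$. We obtain $\exp(-N^3\int U_r(q(r))dr)$, with the integral over the block, times the first weight in Eq.~\eqref{eq:omega} with $\tilde t=N\tilde s(w)-i$ in place of $t$. If $w\in J$, then $\tilde t=t$. Otherwise both $\tilde t-n$ and $t-n$ are infinite or at least a positive multiple of $N$. Cases 1 and 2 then give $\Omega_{g(b)}(n,\tilde t)\sim\Omega_{g(b)}(n,\infty)\sim\Omega_{g(b)}(n,t)$.

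\emph{Step 4: a block against the wall with $v''(w)<0$.} Here $\theta=-t\ge\epsilon N$. The change of variables leading to Eq.~\eqref{eq:pile}, with $l=0$, shows that the integral of the block equals
\[
e^{-N^2\sum_{j\in A}U_{r_j}(w)}\,\Pi(n,\theta)\,\Big\langle e^{-\sum_jR(S_j)}\,\mathbf 1[S_1\le L]\Big\rangle,\qquad L=\alpha N(w-w_*+\delta).
\]
For $S\le L$ we have $0\le-R(S)\le CS^2$, with $C$ independent of the small number $\delta$. Choose $\delta$ so that $2C\alpha\delta\le\epsilon$. Then $CL\le\theta$ for large $N$.

The average is at least $\Prob[S_1\le L]$, which tends to one. For the upper bound, note that $S_j\le(2\theta)^{-1}\sum_{h=j}^n\xi_h/h$. By R\'enyi's representation \cite{Renyi}, the sums $\sum_{h=j}^n\xi_h/h$, for $1\le j\le n$, are distributed as $n$ independent standard exponentials arranged in decreasing order. Also $C\min(\xi/2\theta,L)^2\le\xi/2$. The average is therefore at most
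\[
\Big\langle e^{C\min(\xi/2\theta,\,L)^2}\Big\rangle^n\le\Big(1+\frac{C}{4\theta^2}\big\langle\xi^2e^{\xi/2}\big\rangle\Big)^n=1+O(1/N).
\]
This gives the second weight in Eq.~\eqref{eq:omega} and completes the proof. \qed

\section*{S5. Proof of Corollaries~\ref{cor:typ} and \ref{cor:ld}}

Let $\Lambda$ be a band segment. By (H2), $v''>0$ near $\Lambda$, and we invert $s$ there. For $r\in s(\Lambda)$ and $w\in\Lambda\cup\{\infty\}$, the only minimizer of $U_r$ on $(-\infty,w]$ is $\min(w,s^{-1}(r))$. When $r>s(w)$, this holds because $U_r-U_{s(w)}$ is decreasing.

By compactness, for large $N$ every pattern equals $\min(w,s^{-1}(r))$ for $r$ in a fixed neighborhood of $s(\Lambda)$. This remains true for $w$ at distance $o(1)$ from $\Lambda$. For smaller $r$, monotonicity keeps the near-optimal points a fixed distance to the left of $\Lambda$, where the wall has no effect.

Thus $q\mapsto\min(q,w)$ is a bijection from the patterns of $Z_k(\infty)$ to those of $Z_k(w)$, and it changes only the last block. If $k$ and $Ns(w)$ tend to infinity, that block has $\min(n,t)\to\infty$. Indeed, it either starts at the first label or covers a fixed range of $r$ to the left of $s(\Lambda)$. By Proposition~\ref{prop:harm}(iii), all pairs of corresponding terms in Eq.~\eqref{eq:main} have the same asymptotic ratio, so
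\begin{equation}\label{eq:r1}
\frac{Z_k(w)}{Z_k(\infty)}\sim\frac1{E(g(x_c))}\times\begin{cases}B_{g(w)}(m)\,e^{-\Xi},&m\ge0,\\ B_{g(x_c)}(m),&m<0 .\end{cases}
\end{equation}

Deleting the last cell is a bijection from the patterns of $Z_k(\infty)$ to those of $Z_{k-1}(\infty)$. It gives
\begin{equation}\label{eq:r2}
\frac{Z_k(\infty)}{Z_{k-1}(\infty)}\sim\exp\Big(\lambda(g(x_c))-N^3\int_{(k-1)/N}^{k/N}\mu_r\,dr\Big).
\end{equation}

If also $N-k\to\infty$, cutting at $r=k/N$ identifies the patterns of $Z_N(\infty)$ with pairs of patterns for $Z_k(\infty)$ and $\bar Z_{N-k}(\infty)$. The cut splits one long block into two long blocks and creates two free edges. The other weights are asymptotically invariant under reflection, because either $n\to\infty$ and $\Omega_g(n,\infty)\sim E^2$, or $n$ is bounded and $b-a\to0$. Hence
\begin{equation}\label{eq:r3}
Z_k(\infty)\,\bar Z_{N-k}(\infty)\sim E(g(x_c))^2\,Z_N(\infty).
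\end{equation}

Equation~\eqref{eq:r1} with $k=N$ is Eq.~\eqref{eq:max}. Inserting Eq.~\eqref{eq:r1}, its reflected version and Eq.~\eqref{eq:r3} in Eq.~\eqref{eq:exact} gives Eq.~\eqref{eq:uniform}. If $m\to+\infty$, we delete the last cell, on which $q=w$, from the patterns of $Z_k(w)$. This yields
\[
\frac{f_k(w)}{\Prob[\Nw=k]}=\alpha Ne^{-N^2U_{r_k}(w)}\frac{Z_{k-1}(w)}{Z_k(w)}\sim\alpha N\,\frac{B_{g(w)}(m-1)}{B_{g(w)}(m)}\sim\alpha Nm^2 ,
\]
by Proposition~\ref{prop:harm}(ii). The case $m\to-\infty$ follows by reflection. This proves Corollary~\ref{cor:ld}.

For bounded $m\ge0$ we have $\Xi=gm^3/3+\lambda m+o(1)$. So for bounded $m$ of either sign, Eq.~\eqref{eq:r1} reads $Z_k(w)/Z_k(\infty)\sim F_g(-m)$. By Eq.~\eqref{eq:energy1}, applied to a single cell with no wall,
\[
N^2U_{r_k}(w)-N^3\int_{(k-1)/N}^{k/N}\mu_r\,dr=g\big(m-\tfrac12\big)^2+\frac g{12}+o(1).
\]
Combining these with Eqs.~\eqref{eq:exact}, \eqref{eq:r2}, \eqref{eq:r3} and $\alpha=gs'(w)$ proves Corollary~\ref{cor:typ}(i).

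In Corollary~\ref{cor:typ}(ii), $a$ is the only minimizer of $U_{r_0}$ on $(-\infty,w]$, and $v''(a)>0$. Every pattern of $Z_k(w)$ therefore ends with a block of order $N$ labels that follows the branch of $s^{-1}$ through $a$. Deleting the last cell gives Eq.~\eqref{eq:r2} for $Z_k(w)/Z_{k-1}(w)$, with $\mu_r(w)$ and $g(a)$ in place of $\mu_r$ and $g(x_c)$. The reflected statement holds at $b$. The left side of Eq.~\eqref{eq:gap} is thus equivalent to
\[
\exp\Big(\lambda(g(a))-\lambda(g(b))-N^3\int_{(k-1)/N}^{k/N}\big[\mu_r(w)-\bar\mu_r(w)\big]dr\Big).
\]
Along a branch $x=s^{-1}(r)$, the minimum value of $U_r$ has first derivative $-2\alpha x$ and second derivative $-2g(x)$ in $r$. Hence
\[
\mu_r(w)-\bar\mu_r(w)=2\alpha(b-a)(r-r_0)-\big(g(a)-g(b)\big)(r-r_0)^2+O(|r-r_0|^3),
\]
and integration over the cell gives Eq.~\eqref{eq:gap}. \qed

\end{document}
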